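# Limits of Young's Inequality and Slack Variables in Multiple-Sum Relaxations of Parameterized LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how much conservatism remains when a parameterized linear matrix inequality (PLMI) in double-sum form is rewritten as an $N$-fold sum and then relaxed. The relaxation may combine the sign enumeration of Kim and Lee with slack matrices, each indexed by monomials in which every membership function has at most $k$ different exponents. For any fixed number $r\ge3$ of rules, matrices of size $n\ge3$, all sufficiently large $N$ and all $1\le k\le N$, the margin needed in the worst case is of order exactly $1/(Nk)$. The matrix Young inequality and the usual $rn\times rn$ slack matrices have $k=2$. Even together with sign enumeration, they therefore improve the worst-case margin of Pólya's relaxation by at most a constant factor. For three rules, the result also gives the sharp trade-off between margin and slack matrix size. A four-rule T-S system exhibits the lower bound even when the quadratic Lyapunov function is free.

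## I. Introduction

Many analysis and design problems for Takagi–Sugeno (T-S) fuzzy systems lead to a matrix inequality that is quadratic in the membership functions. Such a PLMI must hold on a whole simplex, so in practice it is replaced by finitely many linear matrix inequalities (LMIs).

Three devices are commonly used to make this replacement less conservative. The first bounds cross terms by diagonal terms [3]. The second introduces slack matrices [4]–[6]. The third multiplies the PLMI by $(\sum_i h_i)^{N-2}$, following Pólya, and relaxes the resulting $N$-fold sum [7]. Testing the coefficients of that sum one by one requires a margin of order $1/N$ [8], whereas unrestricted matrix sums of squares need only $O(1/N^2)$ [9]. Sharp degree bounds for unrestricted sums of squares are studied in [13], [14]. Hierarchies with small semidefinite blocks lie between these extremes [11], [12], but the rate proved in [12] is inherited from blocks of size one.

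Our starting point is the condition of Kim and Lee [1]. They bound $h_ih_j$ by Young's inequality and enumerate the possible signs of the cross terms, which strictly improves on [3]. They propose two further topics: an extension to $N$-fold sums, later developed in [2], and a comparison with slack variables.

This letter shows how far the two directions can lead when they are combined. We assign to each slack matrix a *resolution* $k$. For fixed $r\ge3$, $n\ge3$, large $N$ and $k\le N$, we prove that the worst-case margin is $\Theta(1/(Nk))$, with or without sign enumeration. To our knowledge, neither the lower bound for bounded $k\ge2$ nor the law between the two known rates was available. The lower bound rests on a smoothness property: a certificate of low resolution gives the PLMI a nearly affine square root near a point, and a biquadratic form of Choi [15] has no such root.

*Notations:* $\Delta$ is the unit simplex in $\mathbb R^r$, $e_i$ are its vertices, and $\sigma=h_1+\dots+h_r$. We write $\Lambda_N=\{\alpha\in\mathbb Z_{\ge0}^r:\sum_i\alpha_i=N\}$ and $h^\alpha=\prod_i h_i^{\alpha_i}$. The norm $|\cdot|$ is Euclidean for vectors and Frobenius for matrices. A form is a homogeneous polynomial.

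## II. Problem Formulation

Let $\Phi_{ij}$ be real symmetric $n\times n$ matrices. The PLMI under study is

$$\Phi(h)=\sum_{i=1}^r\sum_{j=1}^r h_ih_j\Phi_{ij}\prec0\qquad\text{for all }h\in\Delta. \tag{1}$$

For $N\ge2$, we use two kinds of symmetric matrix forms of degree $N$ that are positive semidefinite for $h\ge0$.

A *Young form* is a form $R=\sum_{\alpha\in\Lambda_N}h^\alpha R_\alpha$ such that

$$R_{Ne_i}+\sum_{\alpha\ne Ne_i}\delta_\alpha\frac{\alpha_i}{N}R_\alpha\succeq0\qquad\text{for all }i\text{ and all }\delta_\alpha\in\{0,1\}. \tag{2}$$

To see that $R\succeq0$, apply Young's inequality $h^\alpha\le\sum_i(\alpha_i/N)h_i^N$ to the negative terms of $x^TRx$. For $N=2$ and $R=-\Phi$, the strict version of (2) is Theorem 1 of [1]. For larger $N$, it follows the weighted AM–GM approach of [2].

A *block* is a form

$$\sum_{\alpha,\beta\in\mathcal A}h^{(\alpha+\beta)/2}X_{\alpha\beta},\qquad [X_{\alpha\beta}]_{\alpha,\beta\in\mathcal A}\succeq0, \tag{3}$$

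where the elements of $\mathcal A\subseteq\Lambda_N$ are congruent modulo 2. Its slack matrix has order $n\cdot\#\mathcal A$. Equivalently, a block equals $S^TS$ with $S=\sum_{\alpha\in\mathcal A}h^{\alpha/2}S_\alpha$. It has *resolution at most $k$* if each coordinate $\alpha_i$ takes at most $k$ different values on $\mathcal A$. These values need not be close together.

Let $\mathcal C(N,k)$ be the convex cone of sums of a Young form and blocks of resolution at most $k$. We say that $\Phi$ *passes the $(N,k)$ test* if

$$-\sigma^{N-2}\Phi-\eta\sigma^NI\in\mathcal C(N,k)\qquad\text{for some }\eta>0. \tag{4}$$

This is a finite LMI condition that implies (1). It covers the following cases.

- With $k=1$, it contains Pólya's test and sign enumeration, hence also [1] and [3].
- With $k=2$, it contains the matrix Young inequality
$$h^{(\alpha+\beta)/2}(U^TV+V^TU)\preceq h^\alpha U^TWU+h^\beta V^TW^{-1}V$$
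for all $\alpha\equiv\beta \pmod 2$ and $W\succ0$. It also contains the $rn\times rn$ slack matrices of [4]–[6], for which $\mathcal A=\{\beta+2e_1,\dots,\beta+2e_r\}$.
- Nesting such slack matrices $k-1$ times, as in the recursive conditions of [7], produces terms $h^\beta H^TH$ with $\deg H\le k-1$. These have resolution at most $k$.
- For $k>N/2$, every block is allowed.

For a quadratic matrix form $P$ with $P\succeq0$ on $\Delta$, define the *margin*

$$\mu_{N,k}(P)=\inf\{\epsilon\ge0:\ \sigma^{N-2}P+\epsilon\sigma^NI\in\mathcal C(N,k)\}.$$

The PLMI with $\Phi=-P-\epsilon\sigma^2I$ is true for every $\epsilon>0$, but it passes the test exactly when $\epsilon>\mu_{N,k}(P)$. The problem is to determine

$$E_{r,n}(N,k)=\sup\{\mu_{N,k}(P):\ 0\preceq P\preceq I\text{ on }\Delta\}.$$

The coefficient of $h^\alpha$ in $\sigma^{N-2}P+\epsilon\sigma^NI$ is

$$\frac{(N-2)!}{\alpha_1!\cdots\alpha_r!}\Big(P(\alpha)-\sum_i\alpha_iP(e_i)+\epsilon N(N-1)I\Big). \tag{5}$$

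Hence Pólya's test alone gives the known bound [8]

$$E_{r,n}(N,k)\le\frac1{N-1}. \tag{6}$$

## III. Main Results

We need five lemmas. The first three serve the lower bound.

**Lemma 1** (after Choi [15]). For $p\in\mathbb R^3$, let
$$\Gamma(p)=2\,\mathrm{diag}(p_1^2+p_2^2,\ p_2^2+p_3^2,\ p_3^2+p_1^2)-pp^T.$$
Then $0\preceq\Gamma(p)\preceq2|p|^2I$. Moreover, suppose that $b\in\mathbb R^3$ and the columns of $V\in\mathbb R^{3\times r}$ span $\mathbb R^3$. Then there is $\gamma_0>0$ such that
$$\max_{|v|\le1}\big|\Gamma(Vv+b)-L(v)^TL(v)\big|\ge\gamma_0$$
for every affine real matrix function $L$ with three columns and any number of rows.

*Proof:* See Appendix A.

**Lemma 2** (Turán–Nazarov inequality [16]). There is an absolute constant $C_0\ge1$ with the following property. If $T(\xi)=\sum_{l=1}^kc_le^{\mathrm i\omega_l\xi}$ with $c_l\in\mathbb C$ and $\omega_l\in\mathbb R$, and $Y$ is a subset of positive measure of a bounded interval $J$, then
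$$\sup_J|T|\le\Big(C_0\frac{\operatorname{meas}J}{\operatorname{meas}Y}\Big)^{k-1}\sup_Y|T|.$$

**Lemma 3.** Let $r\le4$ and $F(u)=e^{-|u|^2}G(u)$ for $u\in\mathbb R^r$. Suppose that each entry of the matrix $G$ is a finite real sum $\sum_lc_le^{a_l^Tu}$ in which each coordinate of $a_l$ takes at most $k$ different values. If
$$|F(u)|\le(|u|+k^{-1/2})\,e^{-|u|^2/2}\qquad\text{for all }u,$$
then $|\partial_i\partial_jF(u)|\le K\sqrt k$ for $|u|\le k^{-1/2}$. The constant $K$ is absolute. In particular, it does not depend on the size of $G$.

*Proof:* See Appendix B.

**Lemma 4.** A real symmetric matrix form of degree two in $(a,a')$ that is positive semidefinite for $a,a'\ge0$ can be written as
$$(aH_2+a'H_0)^T(aH_2+a'H_0)+aa'H_1^TH_1.$$

*Proof:* A real symmetric matrix polynomial in $y$ that is positive semidefinite on $\mathbb R$ equals $H(y)^TH(y)$ for a real, possibly rectangular, matrix polynomial $H$ [18]. Apply this at $(a,a')=(y^2,1)$, where necessarily $H=H_0+yH_1+y^2H_2$. Average over $\pm y$ and homogenize. ∎

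**Lemma 5.** Let $r\ge3$, let $M\ge1$ and $0\le j\le M/2$ be integers, and put $\tau=\sigma-h_r$. There are a random point $t$ of the unit simplex in $\mathbb R^{r-1}$ and forms $W_t$ of degree $M$ in $h_1,\dots,h_{r-1}$, continuous in $t$, with the following properties.

(a) $W_t$ is a finite sum $\sum_\nu g_\nu^2$ over $\nu\in\mathbb Z^{r-1}$. Each $g_\nu$ is a real combination of the monomials $h^{\nu/2+\gamma}$ with $\gamma\in\mathbb Z_{\ge0}^{r-1}$, $\sum_i\gamma_i=j$ and $\nu+\gamma\ge0$.

(b) There is a linear operator $\mathcal T$ on scalar quadratic forms such that
$$\mathbb E\,[W_t(h)f(\tau t,h_r)]=\tau^M(\mathcal Tf)(h),\qquad \mathcal T\sigma^2=\sigma^2,\qquad \|\mathcal T-\mathrm{id}\|\le\frac{K_r}{(j+1)M}.$$
Here forms carry the maximum norm on $\Delta$, and $K_r$ depends only on $r$.

*Proof:* See Appendix C.

The first theorem is the lower bound. Its second part concerns the four-rule form

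$$P_\star(h)=\Gamma(h_1+h_2-h_3-h_4,\ \ h_1-h_2+h_3-h_4,\ \ h_1-h_2-h_3+h_4), \tag{7}$$

which does not depend on $N$ or $k$.

**Theorem 1.** There are absolute constants $c>0$ and $N_0$ such that, for all $N\ge N_0$ and $1\le k\le N$,
$$E_{r,n}(N,k)\ge\frac{c}{Nk}\quad\text{for all }r,n\ge3,\qquad\text{and}\qquad \mu_{N,k}(P_\star)\ge\frac{c}{Nk}.$$

*Proof:* A form can be padded with zero rows and columns and with variables on which it does not depend. Conversely, taking a principal submatrix or setting variables to zero preserves (2), (3) and the bound on the resolution. So it suffices to prove the first claim for $r=n=3$. We treat both claims together, using the following vectors in $\mathbb R^3$.

- For $r=3$: $q_1=(1,0,0)$, $q_2=(0,1,0)$, $q_3=(-1,-1,0)$ and $b=(0,0,1)$.
- For $r=4$: $q_1=(1,1,1)$, $q_2=(1,-1,-1)$, $q_3=(-1,1,-1)$, $q_4=(-1,-1,1)$ and $b=0$.

In both cases $\sum_iq_i=0$, and Lemma 1 applies to $b$ and $V=\frac1r[q_1\ \cdots\ q_r]$. Let $\kappa\in(0,1)$ be a constant to be chosen, and put

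$$\lambda=N^{-1/2},\qquad s=\kappa k^{-1/2},\qquad \epsilon=\kappa\lambda^2s^2=\frac{\kappa^3}{Nk},\qquad P(h)=\Gamma\Big(\sum_ih_i(q_i+\lambda sb)\Big).$$

Then $0\preceq P\preceq6I$ on $\Delta$, and $P=P_\star$ when $r=4$. Suppose that

$$\sigma^{N-2}P+\epsilon\sigma^NI=R+B, \tag{8}$$

where $R$ is a Young form and $B$ is a sum of blocks of resolution at most $k$. We derive a contradiction. All constants in $O(\cdot)$ below are absolute and independent of $\kappa$.

*Step 1: removing the Young form.* Evaluating (8) at $e_i$ gives $0\preceq R_{Ne_i}\preceq7I$. For any $\alpha$ that is not of the form $Ne_i$, choose $i$ with $\alpha_i\ge N/r$ and set only $\delta_\alpha$ to one in (2). This gives $R_\alpha\succeq-rR_{Ne_i}\succeq-28I$.

Let $Z=\sum_{\alpha\in\Lambda_N}h^\alpha$. Then $R+28ZI$ has positive semidefinite coefficients, so it is a sum of blocks of resolution one. Stacking the factors of all blocks, we obtain

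$$\sigma^{N-2}P+(\epsilon\sigma^N+28Z)I=S^TS. \tag{9}$$

Each entry of $S$ is a combination of monomials $h^{\alpha/2}$, $\alpha\in\Lambda_N$, in which each $\alpha_i$ takes at most $k$ values.

*Step 2: logarithmic coordinates.* For $u\in\mathbb R^r$ with coordinate mean $\bar u$, set $h_i=\frac1re^{\lambda(u_i-\bar u)}$. Then

$$h^{\alpha/2}=r^{-N/2}\exp\Big(\frac\lambda2\sum_i(\alpha_i-N/r)u_i\Big).$$

Thus $F(u)=\lambda^{-1}e^{-|u|^2}S(h(u))$ has the structure required in Lemma 3.

The numbers $u_i-\bar u$ have mean zero and lie in an interval of length $2|u|$. Jensen's inequality and Hoeffding's lemma give

$$1\le\sigma^N\le e^{|u|^2/2}. \tag{10}$$

Let $m(u)=\lambda^{-1}\sum_ih_iq_i/\sigma$. The map $\theta\mapsto\sum_ie^{\theta_i}q_i/\sum_ie^{\theta_i}$ has bounded first and second derivatives. At the origin it vanishes and has derivative $V$. Since $\lambda\le1$, it follows that

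$$m(u)=O(|u|),\qquad m(u)=Vu+O(|u|^2). \tag{11}$$

By (9),

$$F^TF=e^{-2|u|^2}\sigma^N\big[\Gamma(m(u)+sb)+\rho(u)I\big],\qquad \rho=\lambda^{-2}\big(\epsilon+28Z/\sigma^N\big). \tag{12}$$

If $|u|\le\sqrt N$, then $h_i/\sigma\le e/3<1$ for every $i$. Hence, for $N\ge N_0(\kappa)$,
$$28Z/\sigma^N\le28(N+1)^3(e/3)^N\le\kappa^3/N^2\le\epsilon.$$
If $|u|>\sqrt N$, then $Z/\sigma^N\le1\le\lambda^2|u|^2$. Therefore

$$0\le\rho\le2\kappa s^2\quad\text{if }|u|\le\sqrt N,\qquad 0\le\rho\le\kappa s^2+28|u|^2\quad\text{otherwise}. \tag{13}$$

*Step 3: an almost affine square root.* Taking traces in (12) and using (10), (11) and (13), we get
$$|F(u)|=O\big((|u|+s)\,e^{-|u|^2/2}\big)\qquad\text{for all }u.$$
Since $s\le k^{-1/2}$, Lemma 3 applies to a fixed multiple of $F$. Let $L(v)$ be the first-order Taylor polynomial of $v\mapsto F(sv)/s$ at the origin. Then

$$F(sv)/s=L(v)+O(s\sqrt k)=L(v)+O(\kappa)\qquad(|v|\le1).$$

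On the other hand, (10)–(13) at $u=sv$, together with $s\le\kappa$, give

$$s^{-2}F(sv)^TF(sv)=\Gamma(Vv+b)+O(\kappa)\qquad(|v|\le1).$$

In particular, $F(sv)/s=O(1)$. The last two displays now yield $L(v)^TL(v)=\Gamma(Vv+b)+O(\kappa)$ on the unit ball. For a sufficiently small absolute constant $\kappa$, this contradicts Lemma 1.

Hence $\mu_{N,k}(P)\ge\kappa^3/(Nk)$. Since $0\preceq P/6\preceq I$ on $\Delta$, both claims hold with $c=\kappa^3/6$. ∎

The next theorem shows that this order is attained, without sign enumeration.

**Theorem 2.** For every $r\ge3$ there is a constant $C_r$ such that
$$E_{r,n}(N,k)\le\frac{C_r}{Nk}\qquad\text{for all }n\ge1,\ N\ge2,\ 1\le k\le N.$$
The certificates use no Young form, and each of their blocks has $\#\mathcal A\le rk^{r-2}$.

*Proof:* If $k=1$, or if $N$ is below any fixed threshold depending on $r$, the claim follows from (5) and (6). So assume that $k\ge2$ and $N$ is large. Put

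$$M=\Big\lfloor\frac{N-2}{r}\Big\rfloor,\qquad j=\min\{k-2,\lfloor M/2\rfloor\},\qquad \epsilon=\frac{2K_r}{(j+1)M}.$$

For large $N$ we have $M\ge N/(2r)$ and $j+1\ge k/(4r)$. Hence $\epsilon\le16r^2K_r/(Nk)\le1$. By Lemma 5(b) and the Neumann series, $\mathcal T$ is invertible and $\|\mathcal T^{-1}-\mathrm{id}\|\le\epsilon$.

Let $0\preceq P\preceq I$ on $\Delta$. Apply $\mathcal T^{-1}$ entrywise and define $\tilde P=\mathcal T^{-1}P+\epsilon\sigma^2I$. The norm bound, applied to each scalar form $x^TPx$, shows that $\tilde P\succeq0$ for $h\ge0$. Moreover,

$$\tau^M(P+\epsilon\sigma^2I)=\mathbb E\,\big[W_t(h)\tilde P(\tau t,h_r)\big]. \tag{14}$$

Fix $t$ and apply Lemma 4 in the variables $(\tau,h_r)$. With Lemma 5(a), the integrand becomes a sum of terms

$$g_\nu^2\,(\tau H_2+h_rH_0)^T(\tau H_2+h_rH_0)\qquad\text{and}\qquad h_ih_r\,g_\nu^2\,H_1^TH_1\quad(i<r).$$

Each $g_\nu$ has at most $(j+1)^{r-2}$ monomials. A term of the first kind is a block with exponents $\alpha=\nu+2(\gamma+e_i)$, where $\nu_r=\gamma_r=0$. It has resolution at most $j+2\le k$ and $\#\mathcal A\le r(j+1)^{r-2}$. Terms of the second kind satisfy the same bounds.

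Sums of such blocks form a convex set in a finite-dimensional space, so the expectation (14) belongs to it. By symmetry, $(\sigma-h_i)^M(P+\epsilon\sigma^2I)$ is a sum of such blocks for every $i$.

Finally, expand
$$\sigma^{N-2}=(r-1)^{2-N}\Big(\sum_i(\sigma-h_i)\Big)^{N-2}.$$
Every term is some $(\sigma-h_i)^M$ times a form with nonnegative coefficients. Multiplying a block by a monomial only translates $\mathcal A$. Thus $\sigma^{N-2}(P+\epsilon\sigma^2I)$ has the required representation. ∎

**Corollary 1.** Let $r,n\ge3$ and $N\ge N_0$.

1. For fixed $r$, $E_{r,n}(N,k)=\Theta(1/(Nk))$, uniformly in $n$ and in $1\le k\le N$.
2. Add to Pólya's test the sign enumeration (2), all the matrix Young inequalities and all the $rn\times rn$ slack matrices of Section II. The worst-case margin then lies between $c/(2N)$ and $1/(N-1)$.
3. Allow (2) and all blocks whose slack matrices have order at most $wn$, where $1\le w\le N$. The worst-case margin is then at least $c/(Nw)$. For $r=3$, it is $\Theta(1/(Nw))$.

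*Proof:* Part 1 combines the two theorems. Part 2 is Theorem 1 with $k=2$, together with (6). In part 3, a block with $\#\mathcal A\le w$ has resolution at most $w$, which gives the lower bound. For the upper bound with $r=3$, use Theorem 2 with $k=\lfloor w/3\rfloor$ if $w\ge3$, and use (6) otherwise. ∎

Thus a relaxation of this family with worst-case margin $o(1/N)$ must contain slack matrices whose order grows with $N$. Adding more small slack matrices cannot replace them.

**Remark 1.** The scope of the lower bound is as follows.

1. The assumption $r\ge3$ is necessary, since $E_{2,n}(2,2)=0$ by Lemma 4.
2. Some assumption on $n$ is also necessary. A copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one [21], so $E_{r,1}(2,2)=0$ for $r\le4$. We do not settle $n=2$.
3. The bound is asymptotic. The constants are not optimized, and nothing is claimed for $N<N_0$.
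4. It concerns the multiplier $\sigma^{N-2}$ and the enumeration (2). Other multipliers, enumeration based on other scalar inequalities, and subdivisions of the simplex [22] are not covered.

**Remark 2.** Several ingredients are borrowed. Using Taylor expansion to extract a sum of squares from a smooth square root is a known obstruction; see [19]. Derivative bounds were used to prove degree lower bounds in [20], and [14] also uses a Taylor argument. Lemma 3 is a local, matrix-valued relative of Erdélyi's Bernstein inequality for sums of shifted Gaussians [17]. Theorem 2 adapts the polynomial kernel method of [9], [10], and the use of Jacobi polynomials on the complex sphere comes from [10].

## IV. Examples

**Example 1.** This example shows how quickly the benefit of sign enumeration disappears as $N$ grows. Let $r=2$, $n=1$ and $P=(h_1-h_2)^2$. For $N=2$, $P$ is itself a Young form, so $\mu_{2,1}(P)=0$.

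Now let $N$ be even and $\epsilon\le1$. By (5), the middle coefficient of $\sigma^{N-2}P+\epsilon\sigma^N$ is $\binom N{N/2}\big(\epsilon-\frac1{N-1}\big)$. As in Step 1 above, membership in $\mathcal C(N,1)$ forces it to be at least $-2(1+\epsilon)\ge-4$. Hence

$$\frac1{N-1}-4\binom N{N/2}^{-1}\le\mu_{N,1}(P)\le\frac1{N-1}.$$

At $N=10$ the margin is at least $2/21\approx0.095$, compared with $1/9\approx0.111$ for Pólya's test. Here a slack matrix of resolution two would reduce the margin to zero. In the next example it does not.

**Example 2.** Write $P_\star=\sum_{i,j}h_ih_jP_{ij}$ with $P_{ij}=P_{ji}=P_{ij}^T$. Consider the four-rule system with three states and given gains

$$\dot x=\sum_{i=1}^4h_i(A_ix+B_iu),\qquad u=\sum_{j=1}^4h_jK_jx,$$

where $A_i=-\epsilon I$, $B_i=e_i^T\otimes I_3$ and $K_j=-[P_{1j}\ \cdots\ P_{4j}]^T$. The closed loop is $\dot x=-(P_\star(h)+\epsilon I)x$. Quadratic stability is the PLMI (1) with

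$$\Phi_{ij}=(A_i+B_iK_j)Q+Q(A_i+B_iK_j)^T,\qquad Q\succ0.$$

It holds with $Q=I$ for every $\epsilon>0$.

Optimizing $Q$ does not help the relaxation. Let $\mathcal G$ be the group of twelve rotations generated by cyclic shifts of the coordinates and by sign changes of two coordinates. Each $U\in\mathcal G$ permutes $q_1,\dots,q_4$ and satisfies $\Gamma(Up)=U\Gamma(p)U^T$. The cone $\mathcal C(N,k)$ is convex and is invariant under congruences and permutations of the rules. So if the test is passed with $Q$, it is passed with each $UQU^T$, and hence with their average $\frac13(\operatorname{tr}Q)I$.

The test therefore certifies stability for some $Q\succ0$ exactly when $\epsilon>\mu_{N,k}(P_\star)$. For $N\ge N_0$ and $k\le N$, Theorems 1 and 2 give

$$\frac{c}{Nk}\le\mu_{N,k}(P_\star)\le\frac{6C_4}{Nk}.$$

## V. Conclusions

For a fixed number of at least three rules, matrices of size at least three, and large $N$, the $N$-fold relaxations of resolution $k\le N$ need a worst-case margin of order exactly $1/(Nk)$. The sign enumeration of Kim and Lee does not change this order, and slack matrices of bounded size leave it at Pólya's $1/N$.

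Two questions are left open. One is the case $n=2$. The other is the dependence on the slack matrix order $wn$ when $r\ge4$. For $w\le N$, our results place that margin between constant multiples of $1/(Nw)$ and $1/(Nw^{1/(r-2)})$.

## Appendix A: Proof of Lemma 1

Indices are taken modulo 3. Let $D=\mathrm{diag}(p_i^2+p_{i+1}^2)$. If no entry of $p$ is zero, then
$$p^TD^{-1}p=3-\sum_i\frac{p_{i+1}^2}{p_i^2+p_{i+1}^2}\le3-\sum_i\frac{p_{i+1}^2}{|p|^2}=2.$$
Hence $pp^T\preceq2D$, and this extends to all $p$ by continuity. Thus $0\preceq\Gamma(p)\preceq2D\preceq2|p|^2I$.

Suppose that no $\gamma_0>0$ exists. Then $L_m^TL_m\to\Gamma(Vv+b)$ uniformly on the unit ball for some sequence of affine $L_m$. Taking traces shows that the coefficients of $L_m$ are bounded in Frobenius norm. Their Gram matrices have the fixed order $3(r+1)$, so a subsequence converges. Factoring the limit gives an affine $L$ with $L^TL=\Gamma(Vv+b)$.

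Homogenize this identity and compose with a right inverse of $[V\ b]$. We obtain vectors $\ell_{il}$ such that

$$\Big|\sum_{i,l}x_ip_l\ell_{il}\Big|^2=x^T\Gamma(p)x=\sum_ix_i^2p_i^2+2\sum_ix_i^2p_{i+1}^2-2\sum_{i<l}x_ix_lp_ip_l.$$

Comparing coefficients gives $|\ell_{ii}|=1$, $\ell_{i,i-1}=0$, and $\ell_{ii}^T\ell_{ll}+\ell_{il}^T\ell_{li}=-1$ for $i\ne l$. One of $\ell_{il}$ and $\ell_{li}$ is zero, so $\ell_{ii}^T\ell_{ll}=-1$. Then $|\ell_{11}+\ell_{22}+\ell_{33}|^2=-3$, which is impossible. ∎

## Appendix B: Proof of Lemma 3

We use the unitary Fourier transform. First let $f(y)=e^{-y^2}\sum_{l=1}^kc_le^{a_ly}$ be a nonzero function of one variable. It is a combination of $k$ translates of $e^{-y^2}$, so $\hat f(\xi)=e^{-\xi^2/4}T(\xi)$ with $T$ as in Lemma 2. By Plancherel's theorem,
$$\int_{-\sqrt k}^{\sqrt k}|T|^2\le e^{k/2}\|f\|_2^2.$$
Hence $|T|\le e^{k/4}\|f\|_2$ on a subset of $[-\sqrt k,\sqrt k]$ of measure at least $2\sqrt k-1\ge\sqrt k$. For $|\xi|\ge\sqrt k$, Lemma 2 with $J=[-|\xi|,|\xi|]$ gives
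$$|T(\xi)|\le\big(2C_0e^{1/4}|\xi|/\sqrt k\big)^k\|f\|_2.$$
Choose an absolute constant $A\ge1$ such that $2C_0e^{1/4}z\le e^{z^2/8}$ for $z\ge A$, and put $\Omega=A\sqrt k$. Then

$$|\hat f(\xi)|\le e^{-\xi^2/8}\|f\|_2\qquad(|\xi|\ge\Omega). \tag{15}$$

Apply (15) to each entry of $F$ as a function of $u_1$. Square, integrate over the other variables, and sum over the entries. Plancherel's theorem in the other variables yields
$$\int|\hat F(\xi_1,\xi')|^2\,d\xi'\le e^{-\xi_1^2/4}\|F\|_2^2\qquad(|\xi_1|\ge\Omega).$$
The same holds for every coordinate, and $\|F\|_2=O(1)$ by hypothesis. Split the set $\{\|\xi\|_\infty\ge\Omega\}$ according to which coordinate has the largest modulus, and apply the Cauchy–Schwarz inequality in the remaining coordinates. This gives

$$\int_{\|\xi\|_\infty\ge\Omega}|\xi|^2|\hat F(\xi)|\,d\xi\le r^2\|F\|_2\int_{\mathbb R}z^2(2|z|)^{(r-1)/2}e^{-z^2/8}\,dz=O(1). \tag{16}$$

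Fix a Schwartz function $\phi$ such that $\int\phi(z)e^{-\mathrm i\xi^Tz}dz$ takes values in $[0,1]$ and equals one on $[-1,1]^r$. Let $F_0(u)=\int F(u-z/\Omega)\phi(z)\,dz$.

The transform of $F-F_0$ vanishes on $[-\Omega,\Omega]^r$ and is bounded by $|\hat F|$ elsewhere. By (16), all second derivatives of $F-F_0$ are $O(1)$. For $|u|\le k^{-1/2}$, the hypothesis on $F$ gives

$$|\partial_i\partial_jF_0(u)|\le\Omega^2\int\Big(2k^{-1/2}+\frac{|z|}\Omega\Big)|\partial_i\partial_j\phi(z)|\,dz=O(\sqrt k).$$

Adding the two bounds proves the lemma. ∎

## Appendix C: Proof of Lemma 5

*A polynomial weight.* Consider the weight $y^{r-3}(1-y)^{M-2j}$ on $[0,1]$, and put $d=M-j+r-1$. Its orthogonal polynomial of degree $j+1$ is the Jacobi polynomial [23, (4.21.2)]

$$J(y)={}_2F_1(-j-1,d;r-2;y)=1-a_1y+a_2y^2-\cdots,$$

where
$$a_1=\frac{(j+1)d}{r-2},\qquad 2a_2=\frac{(j+1)j\,d(d+1)}{(r-2)(r-1)}\le\frac{r-2}{r-1}\,a_1^2.$$
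The inequality uses $j\le d$.

The zeros $y_1<\dots<y_{j+1}$ of $J$ lie in $(0,1)$. They satisfy $\sum_ly_l^{-1}=a_1$ and $\sum_ly_l^{-2}=a_1^2-2a_2\ge a_1^2/(r-1)$. Since $\sum_ly_l^{-2}\le a_1/y_1$, we get

$$y_1\le\frac{r-1}{a_1}\le\frac{2r^2}{(j+1)M}. \tag{17}$$

Let $\psi$ be a real multiple of $J(y)/(y-y_1)$, scaled so that

$$(r-2)\,y^{r-3}(1-y)^{M-2j}\psi(y)^2 \tag{18}$$

is a probability density. Since $J$ is orthogonal to $\psi$, this density has mean $y_1$.

*The kernel.* Let $\zeta$ be uniform on the unit sphere of $\mathbb C^{r-1}$. Write $\zeta_i=\sqrt{t_i}\,e^{\mathrm i\varphi_i}$. The phases are uniform, mutually independent, and independent of $t$. For $z\in\mathbb C^{r-1}$, define

$$g(z,\zeta)=(\zeta^*z)^{M-2j}\,|z|^{2j}\,\psi\big(1-|\zeta^*z|^2/|z|^2\big).$$

This is a polynomial, homogeneous of degree $M-j$ in $z$ and of degree $j$ in $\bar z$. Put $z_i=\sqrt{h_i}$, and let $W_t(h)$ be the average of $|g(z,\zeta)|^2$ over the phases.

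Rotating the phases of $\zeta$ has the same effect as rotating those of $z$ in the opposite direction. Hence

$$g(z,\zeta)=\sum_{\beta,\gamma}c_{\beta\gamma}(t)\,e^{-\mathrm i\varphi^T(\beta-\gamma)}h^{(\beta+\gamma)/2},$$

where $\beta,\gamma\ge0$, $\sum_i\beta_i=M-j$, $\sum_i\gamma_i=j$, and the $c_{\beta\gamma}(t)$ are real and continuous. Group the terms by $\nu=\beta-\gamma$. Parseval's identity then gives (a).

*The moments.* By homogeneity, assume $\tau=|z|^2=1$. Up to an overall phase,
$$\zeta=\sqrt{1-y}\,z+\sqrt y\,\omega,$$
where $y=1-|\zeta^*z|^2$ has density $(r-2)y^{r-3}$, and $\omega$ is uniform on the unit sphere of $z^\perp$ and independent of $y$. Weighting by $|g|^2$ replaces the density of $y$ by (18) and leaves $\omega$ unchanged. Also,

$$t_i=(1-y)h_i+y|\omega_i|^2+2\sqrt{y(1-y)}\,z_i\operatorname{Re}\omega_i.$$

The odd moments of $\omega$ vanish. With $\Pi=I-zz^T$, the even moments that we need are

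$$\mathbb E\,\omega_i\omega_l=0,\qquad \mathbb E\,\omega_i\bar\omega_l=\frac{\Pi_{il}}{r-2},\qquad \mathbb E\,|\omega_i|^2|\omega_l|^2=\frac{\Pi_{ii}\Pi_{ll}+\Pi_{il}^2}{(r-2)(r-1)}.$$

Writing $\delta_{il}$ for the Kronecker symbol, we have
$$\Pi_{ii}=1-h_i,\qquad z_iz_l\Pi_{il}=\delta_{il}h_i-h_ih_l,\qquad \Pi_{il}^2=\delta_{il}(1-2h_i)+h_ih_l.$$
Consequently, $\mathbb E[t_i\mid y]-h_i$ is a polynomial of degree at most one in $h$, and $\mathbb E[t_it_l\mid y]-h_ih_l$ is a polynomial of degree at most two. All their coefficients are $O(y)$.

Average over (18) and homogenize with $\tau$. The weighted means of $\tau t_i$ and $\tau^2t_it_l$ are then a linear and a quadratic form, which differ from $h_i$ and $h_ih_l$ by forms with coefficients $O_r(y_1)$. Thus $\mathcal T$ maps quadratic forms to quadratic forms, and (17) gives the norm bound in (b). Finally, the coordinates of $(\tau t,h_r)$ sum to $\sigma$, so $\mathcal T\sigma^2=\sigma^2$. ∎
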